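# Kriging Weights at Arbitrary Sites: Determining Their Worst-Case Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2023) bounds the cost of rank-$k$ pseudo-kriging by the first discarded eigenvalue times the squared Euclidean norm of the kriging weights, and leaves the size of that norm open. We prove that for a Matérn covariance with smoothness $\nu\le 1/2$, in at most three dimensions, the weights have $\ell_p$ norm at most 2, where $p=(2-2\nu)/(1-2\nu)$. No condition is placed on the sites. In three dimensions the exponent is optimal, and the worst-case factor in Zhang's bound has exact order $n^{\nu/(1-\nu)}$. For the exponential covariance in the plane the exact order is $n$. For $\nu>1/2$ no finite factor exists. Requiring small Voronoi cells of comparable volume improves the exact orders from $O$ to $o$, and no further.

## 1. Introduction

The covariance matrix of a densely sampled spatial process is ill-conditioned. Zhang (2023) proves this under a mild condition on the Voronoi cells of the sites, and proposes to predict from the first $k$ principal components of the data. His Theorem 2 bounds the resulting increase in mean squared error by $\|\alpha(s)\|_2^2\lambda_{n,k+1}$. Here $\alpha(s)$ is the vector of kriging weights and $\lambda_{n,k+1}$ is the largest discarded eigenvalue. He reports that $\|\alpha(s)\|_2$ is often at most 1 in experiments, but that a general theory is lacking. The same norm measures how much kriging amplifies independent errors in the data.

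In approximation theory the weights are called Lagrange functions, and the available bounds require separated sites. De Marchi and Schaback (2010) bound them through the ratio of fill distance to separation distance. For suitable Sobolev kernels, the $\ell_1$ norm is bounded at quasi-uniform sites on compact manifolds (Hangelbroek et al., 2010), on infinite grids (Bejancu, 2020), and at quasi-uniform sites in an interval (Ehring et al., 2025). None of these results gives a bound that depends on the sample size alone.

We obtain such a bound and show that its order is attained. The closest earlier work is in elliptic equations. Mayboroda and Maz'ya (2009) bound the gradient of a biharmonic function in an arbitrary three-dimensional domain by proving that the bilaplacian is positive with weight $\|x\|^{-1}$. The endpoint $\nu=1/2$, $p=\infty$ of our upper bound is essentially a kriging version of their theorem. The method of weighted positivity is due to Maz'ya; see Maz'ya (2002), and Eilertsen (2000) for fractional Laplacians.

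A weight function with one pole controls one kriging coefficient, and adding such functions only controls the largest coefficient. To reach a finite $p$, we prove positivity for a fractional power of a potential with a pole at every site. This nonlinear inequality is the main new ingredient. Its proof uses an extra variable in the manner of Caffarelli and Silvestre (2007) and Yang (2013). It also uses a power of a harmonic function as a substitute for distance, as in Colding (2012).

Section 2 states the upper bound. Section 3 gives the lower bounds and their consequences for pseudo-kriging. Section 4 lists what remains open, and the Appendix contains the proofs.

## 2. Norms of Kriging Weights

Let $Y(s)$, $s\in\mathbb R^d$, have mean 0 and covariance $K(s,x)=M(\|s-x\|)$, where $M$ is the Matérn function
$$
M(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-t-r^2/(4t)}\,t^{\nu-1}\,dt. \tag{1}
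$$
Other ranges, and geometric anisotropy, reduce to (1) by a linear change of coordinates. For distinct sites $s_1,\dots,s_n$, write
$$
V_n=(K(s_i,s_j))_{i,j},\qquad \mathbf k(s)=(K(s,s_i))_i,\qquad \alpha(s)=V_n^{-1}\mathbf k(s).
$$
The kriging variance is $\sigma^2(s)=1-\mathbf k(s)'\alpha(s)$. For $0<\nu\le1/2$ put
$$
p=\frac{2-2\nu}{1-2\nu}\in(2,\infty],\qquad \theta=1-\frac2p=\frac{\nu}{1-\nu},\qquad c_\nu=\frac{\Gamma(1-\nu)}{4^\nu\,\Gamma(1+\nu)}.
$$

**Theorem 1.** *Let $d\le3$ and $0<\nu\le1/2$. For any distinct sites and any $s\in\mathbb R^d$,*
$$
\Big\|\big(\|s-s_i\|^\nu\alpha_i(s)\big)_{i=1}^n\Big\|_p^2\le \frac{2\sigma^2(s)}{c_\nu}. \tag{2}
$$
*In particular, $\|\alpha(s)\|_p\le2$.*

The sites may cluster on any number of scales. Inequality (2) also discounts distant sites. To express this, let $r(s)=\min_i\|s-s_i\|$ and, when $s$ is not a site, define
$$
n(s)=\sum_{i=1}^n\Big(\frac{r(s)}{\|s-s_i\|}\Big)^{2-2\nu}\le n .
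$$
At a site, set $n(s)=1$.

**Corollary 1.** *Under the conditions of Theorem 1, $\|\alpha(s)\|_2^2\le4\,n(s)^\theta\le 4n^\theta$.*

## 3. Limits of the Pseudo-kriging Bound

### 3.1. Arbitrary Sites

Let $\lambda_{n,1}\ge\dots\ge\lambda_{n,n}$ be the eigenvalues of $V_n$, with orthonormal eigenvectors $u_i$. Prediction from the first $k$ principal components has mean squared error $\sigma^2(s)+\mathcal E_k(s)$, where
$$
\mathcal E_k(s)=\sum_{i>k}\frac{(u_i'\mathbf k(s))^2}{\lambda_{n,i}}=\sum_{i>k}\lambda_{n,i}(u_i'\alpha(s))^2\le\|\alpha(s)\|_2^2\,\lambda_{n,k+1}. \tag{3}
$$
This is Zhang's bound. Take $D=[-1,1]^d$ and define
$$
R_n=\sup\frac{\mathcal E_k(s)}{\lambda_{n,k+1}},\qquad A_n=\sup\|\alpha(s)\|_2^2 .
$$
The suprema run over $n$ distinct sites in $D$, $s\in D$ and $1\le k<n$. Thus $R_n$ is the smallest design-independent factor that can stand in (3), and $R_n\le A_n$.

**Theorem 2.** *There is $c=c(\nu,d)>0$ such that the following hold.*

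*(a) If $d\ge3$ and $0<\nu\le1/2$, then $R_n\ge c\,n^\theta$ for all large $n$.*

*(b) If $d=2$ and $1/4<\nu\le1/2$, then $R_n\ge c\,n^{4\nu-1}$ for all large $n$.*

*(c) If $d\ge1$ and $\nu>1/2$, then $R_2=\infty$.*

The designs consist of close pairs on opposite sides of a hyperplane. It is familiar that a close pair can act as an observed derivative (see, e.g., Stein, 2011). A process with $\nu\le1/2$ has no derivative, but in three dimensions its average over a piece of a plane can be differentiated in the normal direction. This is why (a) holds however rough the process is.

**Corollary 2.** *Suppose that*
$$
d=3,\ 0<\nu\le1/2,\qquad\text{or}\qquad d=2,\ \nu=1/2. \tag{4}
$$
*Then, for all large $n$,*
$$
c\,n^{\nu/(1-\nu)}\le R_n\le A_n\le4\,n^{\nu/(1-\nu)}.
$$
*Moreover, no $\ell_r$ norm of $\alpha(s)$ with $1\le r<p$ is bounded over all designs.*

The second case of (4) is the exponential covariance in the plane, the first model in Zhang's numerical study.

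### 3.2. Sites with Regular Voronoi Cells

Let $D_{n,i}$ be the Voronoi cells of the sites in $D$. Zhang's ill-conditioning theorem assumes that, for some constant $\gamma$,
$$
\max_i\operatorname{diam}D_{n,i}\to0,\qquad \sup_n\frac{\max_i|D_{n,i}|}{\min_i|D_{n,i}|}<\gamma. \tag{5}
$$
This assumption does little to control the weights.

**Theorem 3.** *Assume (4). Every sequence of designs satisfying (5) has $\sup_{s\in D}\|\alpha(s)\|_2^2=o(n^\theta)$. Conversely, given any positive $\eta_n\to0$, there is a sequence of designs satisfying (5) with $\gamma=3$ along which*
$$
\sup_{s\in D}\|\alpha(s)\|_2^2\ge\eta_n n^\theta .
$$

## 4. Concluding Remarks

Under the conditions of Theorem 1, the rule $4n^\theta\lambda_{n,k+1}\le\varepsilon$ guarantees an excess mean squared error of at most $\varepsilon$ at every location. It needs only the leading eigenvalues, and no solution of the ill-conditioned system. In the cases (4), no rule of this form with a smaller power of $n$ is valid for all designs.

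Three questions remain open.

- For $d=2$ and $\nu<1/2$ our bounds do not match. We do not know whether $A_n$ is bounded there when $\nu\le1/4$.
- For $d\ge4$ we prove only lower bounds. The upper-bound argument would need the measure $|y|^{3-d-2\nu}dx\,dy$, which is then not locally finite.
- We do not claim that the constant 2 in Theorem 1 is optimal.

## 5. Appendix

Theorem 1 rests on three lemmas. Until the last step of its proof, we take $0<\nu<1/2$ and set
$$
a=2\nu,\qquad m=1-a,\qquad b=1+m,\qquad N=3+m .
$$
Then $0<m<1$, $a+b=2$, $N=b+2$ and $\theta=a/b$.

Regard the sites as points of the hyperplane $y=0$ in $\mathbb R^4=\{z=(x,y):x\in\mathbb R^3,\ y\in\mathbb R\}$. In the lemmas and the proof of Theorem 1, integrals over $\mathbb R^4$ use the measure $|y|^{-a}dx\,dy$, and functions are even in $y$. Vector fields have their first three components even and the fourth odd. Define
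$$
\operatorname{Div}Z=\operatorname{div}Z-aZ_4/y,\qquad \mathcal L=\operatorname{Div}\nabla .
$$
These operators preserve smoothness, and $\int\operatorname{Div}Z=0$ for smooth, compactly supported $Z$.

In polar coordinates $r=e^t$, $\omega\in S^3$ about a point of $\{y=0\}$, the measure is $r^N dt\,d\omega$. Here $d\omega$ is surface measure multiplied by $|\omega_4|^{-a}$, with total mass $|S|$. Moreover,
$$
\mathcal L=r^{-2}(\partial_t^2+b\,\partial_t+\mathcal L_S),\qquad \int\varphi\,\mathcal L_S\psi\,d\omega=-\int\nabla_S\varphi\cdot\nabla_S\psi\,d\omega. \tag{6}
$$
On radial functions, $\mathcal L$ is thus the Laplacian in dimension $N$.

Put $r_i=\|z-s_i\|$ and $\ell_i=(z-s_i)/r_i^2$. Since $\mathcal Lr_i^{-b}=0$, we have $\operatorname{Div}(r_i^{-b}\ell_i)=0$ away from $s_i$. A *test function* is a smooth even function whose support is compact and avoids the sites. For a test function $g$, write
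$$
T_i=\ell_i\cdot\nabla g-\|\ell_i\|^2g .
$$

The first lemma adapts the one-pole computation of Mayboroda and Maz'ya (2009).

**Lemma 1.** *For every test function $g$ and every $i$,*
$$
\int r_i^{-b}\,\mathcal Lg\,\{\mathcal Lg-(b+1)\,\ell_i\cdot\nabla g\}\ge\int r_i^{-b}\,T_i^2 .
$$

**Proof.** If $\psi$ is a homogeneous polynomial of degree $j$, even in $y$, then $\mathcal L\psi$ is a polynomial of lower degree. By (6), $\mathcal L_S\psi=\mathcal L\psi-j(j+b)\psi$ on the sphere. Since $\mathcal L_S$ is symmetric and polynomials are dense, the even functions have an orthonormal basis of eigenfunctions of $-\mathcal L_S$ with eigenvalues $j(j+b)$. Each of these is 0 or at least $b+1$. Hence
$$
\int(\mathcal L_S\varphi)^2d\omega\ge(b+1)\int\|\nabla_S\varphi\|^2d\omega. \tag{7}
$$

Write $g=r_i\varphi(t,\omega)$ and $\mathcal A=\partial_t^2+\mathcal L_S$. By (6) and integration by parts, the left side of the lemma equals
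$$
\iint\{\mathcal A\varphi+N\varphi_t+(b+1)\varphi\}(\mathcal A\varphi+\varphi_t)\,dt\,d\omega
=\iint\{(\mathcal A\varphi)^2+\varphi_t^2-(b+1)\|\nabla_S\varphi\|^2\}\,dt\,d\omega .
$$
The right side equals $\iint\varphi_t^2$. Finally,
$$
\iint(\mathcal A\varphi)^2=\iint\{\varphi_{tt}^2+2\|\nabla_S\varphi_t\|^2+(\mathcal L_S\varphi)^2\},
$$
so (7) completes the proof. ∎

Now fix $\mu_1,\dots,\mu_n>0$ and define
$$
U=\sum_i\mu_ir_i^{-b},\qquad \pi_i=\mu_ir_i^{-b}/U,\qquad \langle\xi_i\rangle=\sum_i\pi_i\xi_i .
$$
At each $z$, the brackets denote an average over the sites. Put
$$
\ell=\langle\ell_i\rangle,\qquad q=\|\ell\|^2,\qquad X=\ell\cdot\nabla g .
$$
Then $\nabla U=-bU\ell$ and $\operatorname{Div}(U\ell)=0$, so $\operatorname{Div}\ell=bq$.

The next lemma is a Hardy inequality whose constants do not depend on the poles.

**Lemma 2.** *Let $\beta=2/(3m)$. For every test function $g$,*
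$$
\int U\Big\{\beta\langle T_i^2\rangle+\tfrac13(X-qg)^2+X^2-q^2g^2\Big\}\ge0. \tag{8}
$$

**Proof.** We subtract a divergence and show that what remains is pointwise nonnegative. Set
$$
h_i=\ell_i-\ell,\qquad B=\langle h_ih_i'\rangle,\qquad v=\operatorname{tr}B,\qquad e=\ell'B\ell,
$$
$$
\zeta=\langle\|\ell_i\|^2\rangle=q+v,\qquad \tau=\langle\|\ell_i\|^2\,\ell\cdot h_i\rangle,\qquad T=\langle T_i\rangle .
$$
Since $X-qg=T+vg$, the expression in braces in (8) is
$$
\beta\langle T_i^2\rangle+\tfrac43(T+vg)^2+2qg(T+vg). \tag{9}
$$

For even functions $w_i$, smooth away from the sites, define
$$
\mathcal D[w_i]=\langle\ell_i\cdot\nabla w_i+2\|\ell_i\|^2w_i\rangle .
$$
Integrating $\operatorname{Div}(g^2\sum_i\mu_ir_i^{-b}w_i\ell_i)$ gives
$$
\int U\{2g\langle w_iT_i\rangle+g^2\mathcal D[w_i]\}=0. \tag{10}
$$

We have $\nabla\pi_i=-b\pi_ih_i$ and $\nabla\ell_i=\|\ell_i\|^2I-2\ell_i\ell_i'$. It follows that
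$$
H:=\nabla\ell=\zeta I-2\ell\ell'-NB,\qquad \nabla q=2H\ell,\qquad \ell\cdot\nabla\zeta=-2\zeta q-N\tau .
$$
Therefore
$$
\begin{aligned}
\mathcal D[q]&=2\ell'H\ell+2\zeta q=4vq-2Ne,\\
\mathcal D[\zeta]&=\ell\cdot\nabla\zeta+2\zeta^2=2vq+2v^2-N\tau,\\
\mathcal D[\ell\cdot\ell_i]&=\operatorname{tr}\{H(B+\ell\ell')\}+\zeta q+\tau=3vq+v^2-(N+2)e-N\operatorname{tr}B^2+\tau .
\end{aligned}
$$
Let $\kappa=2/(N+2)$ and choose
$$
w_i=q+\kappa\{\zeta+N\ell\cdot\ell_i-(N+1)q\}=q+\kappa(v+N\ell\cdot h_i).
$$
With this choice the third moment $\tau$ cancels, and
$$
\begin{aligned}
\mathcal D[w_i]&=2vq+2v^2-2\kappa Ne-\kappa N^2\operatorname{tr}B^2,\\
\langle w_iT_i\rangle&=(q+\kappa v)T+\kappa N\langle(T_i-T)\,\ell\cdot h_i\rangle .
\end{aligned}
$$
Subtracting the expression in braces in (10) from (9) leaves $Q_1+Q_2$, where
$$
\begin{aligned}
Q_1&=\big\langle\beta(T_i-T)^2-2\kappa N(T_i-T)(g\,\ell\cdot h_i)+2\kappa N(g\,\ell\cdot h_i)^2\big\rangle,\\
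Q_2&=(\beta+\tfrac43)T^2+2(\tfrac43-\kappa)\,T\,vg+(\kappa N^2\operatorname{tr}B^2-\tfrac23v^2)\,g^2 .
\end{aligned}
$$

We have $Q_1\ge0$ because $\beta\ge2/3\ge N/(N+2)=\kappa N/2$.

For $Q_2$, note that $B$ is a symmetric $4\times4$ matrix, so $\operatorname{tr}B^2\ge v^2/4$. Thus $Q_2$ is at least a quadratic form in $(T,vg)$ with diagonal coefficients
$$
\beta+\frac43=\frac{2(1+2m)}{3m},\qquad
\frac{\kappa N^2}4-\frac23=\frac{7+14m+3m^2}{6(5+m)}\ge\frac{7(1+2m)}{36}.
$$
Since $(1+2m)^2\ge8m$, their product is at least $28/27$. The off-diagonal coefficient $4/3-\kappa$ lies in $(0,1)$. Hence $Q_2\ge0$. ∎

**Lemma 3.** *Let $W=U^\theta$. For every test function $f$,*
$$
\int(1-\mathcal L)f\cdot(1-\mathcal L)(Wf)\ge0. \tag{11}
$$

**Proof.** Put $\rho=U^{-1/b}$. Then $\nabla\rho=\rho\ell$, $W=\rho^{-a}$ and, for real $j$,
$$
\mathcal L(\rho^jg)=\rho^j\{\mathcal Lg+2jX+j(j+b)qg\}. \tag{12}
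$$
The left side of (11) equals
$$
\int\mathcal Lf\,\mathcal L(Wf)+\int\{2W\|\nabla f\|^2+(W-\mathcal LW)f^2\}.
$$
By (12), $\mathcal LW=-2amqW\le0$, so the second integral is nonnegative.

For the first, write $f=\rho^{-m}g$, so that $Wf=\rho^{-1}g$, and set $P=\mathcal Lg-bX$. Applying (12) with $j=-m$ and $j=-1$ gives
$$
\int\mathcal Lf\,\mathcal L(Wf)=\int U\{(P-mqg)^2-a^2X^2\}.
$$
Expanding both sides verifies the identity
$$
\begin{aligned}
(P-mqg)^2-a^2X^2={}&\frac{2a}{2+m}(P+bX)(P-X)\\
&+am\Big\{\frac{(P-X)^2}{2+m}+\frac{(P-qg)^2}{a}+X^2-q^2g^2\Big\}.
\end{aligned}
$$
Multiplying Lemma 1 by $\mu_i$ and summing yields
$$
\int U(P+bX)(P-X)\ge\int U\langle T_i^2\rangle .
$$
Also $2a/(2+m)\ge am\beta$. Since $(2+m)+a=3$, the Cauchy–Schwarz inequality gives
$$
\frac{(P-X)^2}{2+m}+\frac{(P-qg)^2}{a}\ge\frac{(X-qg)^2}3 .
$$
So $\int\mathcal Lf\,\mathcal L(Wf)$ is at least $am$ times the integral in (8). ∎

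We also need an elementary estimate, valid for $0<\nu\le1/2$. Write $M(r)=\Phi(r^2)$. Differentiating (1) and dropping the factor $e^{-t}$ gives
$$
0<-\Phi'(u)\le\nu c_\nu u^{\nu-1},\qquad\text{and hence}\qquad 1-M(r)\le c_\nu r^{2\nu}. \tag{13}
$$

**Proof of Theorem 1.** We may assume that $s$ is not a site. Write $\alpha_i=\alpha_i(s)$ and define, on $\mathbb R^4$,
$$
F(z)=M(\|z-s\|)-\sum_i\alpha_iM(r_i).
$$
The kriging equations say that $F(s_i)=0$, and $F(s)=\sigma^2(s)$.

The function $G_t=e^{-t}t^{-N/2}e^{-r^2/(4t)}$ satisfies $(1-\mathcal L)G_t=-\partial_tG_t$. Formula (1) reads $\Gamma(\nu)M=\int_0^\infty tG_t\,dt$. Two integrations by parts in $t$ show that $(1-\mathcal L)^2F=0$ away from $s$ and the sites. The series for $K_\nu$ gives
$$
M(r)=P_1(r^2)-c_\nu r^aP_2(r^2), \tag{14}
$$
where $P_1,P_2$ are entire and equal to 1 at 0. At infinity, $M$ and its derivatives decay exponentially.

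Let $\chi$ be smooth on $\mathbb R$, equal to 0 near $-\infty$ and to 1 near $+\infty$. For small $\varepsilon$, put
$$
f=F\prod_i\chi(\log(r_i/\varepsilon)).
$$
Inequality (11) holds for this $f$ by approximation. Indeed, cut $f$ off at infinity, and cut off the singular term of (14) within distance $\delta$ of $s$. The latter changes $f$, $\nabla f$ and $\mathcal Lf$ by functions whose squared $L^2$ norms are
$$
O\Big(\int_0^\delta r^{2a-4}r^{N-1}dr\Big)=O(\delta^a).
$$
Moreover, $W$, $\nabla W$ and $\mathcal LW$ are bounded on the support of $f$.

Now apply Green's formula outside a shrinking ball about $s$. With $r=\|z-s\|$, (14) gives
$$
(1-\mathcal L)f\sim2ac_\nu r^{-b},\qquad \partial_r(1-\mathcal L)f\sim-2abc_\nu r^{-b-1},\qquad \partial_r(Wf)=O(r^{a-1}).
$$
The sphere of radius $r$ has measure $|S|r^{b+1}$. Thus (11) becomes
$$
0\le2ab\,c_\nu|S|\,W(s)\sigma^2(s)+\int_{z\ne s}Wf\,(1-\mathcal L)^2f. \tag{15}
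$$

The last integrand is supported in annuli of radius comparable to $\varepsilon$ about the sites. Since $F(s_i)=0$ and $a<1$, as $\varepsilon\to0$ we have
$$
\varepsilon^{-a}F(s_i+\varepsilon z)\to c_\nu\alpha_i\|z\|^a,\qquad
\varepsilon^aW(s_i+\varepsilon z)\to\mu_i^\theta\|z\|^{-a}.
$$
The convergence holds with all derivatives on compact subsets of $\mathbb R^4\setminus\{0\}$. Because $a-4+N=0$, rescaling and (6) show that the integral in (15) tends to $c_\nu^2|S|\,I(\chi)\sum_i\mu_i^\theta\alpha_i^2$, where
$$
\begin{aligned}
I(\chi)&=\int_{\mathbb R}\chi\,\partial_t(\partial_t-b)(\partial_t+a)(\partial_t+2)\chi\,dt\\
&=-ab+\int_{\mathbb R}\{(\chi'')^2+(ab+2b-2a)(\chi')^2\}\,dt .
\end{aligned}
$$
Replacing $\chi(t)$ by $\chi(t/L)$ and letting $L\to\infty$ makes $I(\chi)$ tend to $-ab$. Hence
$$
c_\nu\sum_i\mu_i^\theta\alpha_i^2\le2\sigma^2(s)\Big(\sum_i\mu_i\|s-s_i\|^{-b}\Big)^\theta .
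$$

Take $\mu_i=\xi_i\|s-s_i\|^b$, with $\xi_i>0$ and $\sum_i\xi_i=1$. Then
$$
\sum_i\xi_i^\theta\,\|s-s_i\|^{2\nu}\alpha_i^2\le2\sigma^2(s)/c_\nu .
$$
The exponent conjugate to $1/\theta$ is $p/2$, so taking the supremum over $\xi$ proves (2) for $\nu<1/2$.

For fixed sites and $s$, the quantities $\alpha(s)$, $\sigma^2(s)$ and $c_\nu$ are continuous in $\nu$. Letting $\nu\uparrow1/2$ proves (2) at $\nu=1/2$.

Finally, predicting $Y(s)$ by the nearest observation and using (13) gives
$$
\sigma^2(s)\le2c_\nu\, r(s)^{2\nu}. \tag{16}
$$
Together with (2), this yields $\|\alpha(s)\|_p\le2$. ∎

**Proof of Corollary 1.** At a site, $\alpha(s)$ is a unit vector. Otherwise, Hölder's inequality, (2) and (16) give
$$
\|\alpha(s)\|_2^2\le4\,r(s)^{2\nu}\Big(\sum_i\|s-s_i\|^{-2\nu/\theta}\Big)^\theta=4\,n(s)^\theta. \qquad ∎
$$

**Proof of Theorem 2.** First let $d\ge2$ and $\nu\le1/2$, and keep $a=2\nu$, $b=2-a$. Below, $c$ and $C$ denote positive constants that may change from line to line.

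Divide $[-1,1]^{d-1}$ into $J=j^{d-1}$ equal cubes and let $\mathcal G$ be the set of their centres. Given $n$, take the largest $j$ with $2J\le n$. Use the $2J$ sites $(x,\pm\varepsilon)$, $x\in\mathcal G$, and put any remaining sites on the hyperplane $x_d=0$.

The matrix $V_n$ commutes with reflection in this hyperplane, so it preserves the subspace of odd vectors. Take the normalized differences within pairs as an orthonormal basis of that subspace. In this basis $V_n$ acts by the matrix
$$
\Sigma_{xx'}=\Phi(\|x-x'\|^2)-\Phi(\|x-x'\|^2+4\varepsilon^2).
$$
Bounding its spectral norm by the largest row sum and using (13), we get
$$
\|\Sigma\|\le C\Big(\varepsilon^a+\varepsilon^2\max_{x\in\mathcal G}\sum_{x'\ne x}\|x-x'\|^{-b}\Big).
$$
We estimate the lattice sum and choose $\varepsilon$ as follows.

| Case | Bound on the sum | $\varepsilon$ | $J\varepsilon^{2-2a}$ |
|---|---|---|---|
| $d\ge3$ | $CJ$, since $b<d-1$ | $J^{-1/b}$ | $J^\theta$ |
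| $d=2$, $\nu<1/2$ | $CJ^b$, since $b>1$ | $J^{-1}$ | $J^{4\nu-1}$ |
| $d=2$, $\nu=1/2$ | $CJ^2$ | $J^{-2}$ | $J$ |

In every case,
$$
\|\Sigma\|\le C\varepsilon^a. \tag{17}
$$

Take $s=(0,\dots,0,1)$. The odd part $\mathbf k_o$ of $\mathbf k(s)$ has coordinates
$$
\frac{\Phi(\|x\|^2+(1-\varepsilon)^2)-\Phi(\|x\|^2+(1+\varepsilon)^2)}{\sqrt2}\ge c\,\varepsilon,
$$
because $-\Phi'$ is positive and decreasing.

Let $k$ be the number of eigenvalues of $V_n$ that exceed $\|\Sigma\|$. Then $k<n$ and $\lambda_{n,k+1}=\|\Sigma\|$. Also $k\ge1$ for large $n$, since $\lambda_{n,1}\ge1$. Every odd vector lies in the span of $u_{k+1},\dots,u_n$. By (3) and (17),
$$
\frac{\mathcal E_k(s)}{\lambda_{n,k+1}}\ge\frac{\|\mathbf k_o\|_2^2}{\|\Sigma\|^2}\ge c\,J\varepsilon^{2-2a}.
$$
As $J\ge cn$, this proves (a) and (b).

For (c), use the single pair $(0,\dots,0,\pm\varepsilon)$, the same $s$, and $k=1$. The same calculation gives a ratio of at least $c\,\varepsilon^2/\{1-M(2\varepsilon)\}^2$. Choose $1/2<\nu'<\min(\nu,1)$. Applying $1-e^{-u}\le u^{\nu'}$ in (1) gives $1-M(r)\le Cr^{2\nu'}$. The ratio therefore diverges as $\varepsilon\to0$. ∎

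**Proof of Corollary 2.** The displayed bounds combine Corollary 1, Theorem 2 and (3). A uniform $\ell_r$ bound with $r<p$ would give $A_n=O(n^{\max(0,\,1-2/r)})=o(n^\theta)$, contradicting them. ∎

**Proof of Theorem 3.** Suppose that (5) holds, and let $\delta\le1$ be the largest cell diameter. Each cell has volume at least $|D|/(\gamma n)$. Hence at most $C\gamma n\delta^{d/2}$ sites lie within distance $\sqrt\delta$ of a point $s\in D$. Since $r(s)\le\delta$,
$$
n(s)\le n\,(C\gamma\delta^{d/2}+\delta^{1-\nu})=o(n)
$$
uniformly in $s$. Corollary 1 gives the first assertion.

For the converse, take $\mathcal G$ and $\varepsilon$ as in the proof of Theorem 2. Under (4), $J\varepsilon^{2-2a}=J^\theta$. Fix an integer $L\ge2$, let $j$ be large enough that $\varepsilon<1/(2L)$, and use the design
$$
\mathcal G\times\{\pm\varepsilon,\ \pm1/L,\ \pm2/L,\ \dots,\ \pm1\},\qquad n=2J(L+1).
$$
Its Voronoi cells are boxes with congruent bases and heights in $[1/(2L),1/L]$. So (5) holds with $\gamma=3$ whenever $j,L\to\infty$.

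Fix $\phi_0\in C_c^\infty(-1,1)$ with $\phi_0(t)=t$ for $|t|\le1/2$, and a nonzero $\phi_1\in C_c^\infty((-1/2,1/2)^{d-1})$. Put
$$
\phi(x,x_d)=L^{-1}\phi_0(Lx_d)\,\phi_1(x),\qquad \mathbf y=(\phi(s_i))_i .
$$
The vector $\mathbf y$ is odd and is supported on the $2J$ paired sites. By (17), $\mathbf y'V_n\mathbf y\le C\varepsilon^a\|\mathbf y\|_2^2$. A Riemann sum shows that $\|\mathbf y\|_2^2\ge cJ\varepsilon^2$ for large $j$.

The spectral density of $K$ is proportional to $(1+\|\xi\|^2)^{-\nu-d/2}$. Thus $\phi=\int K(\cdot,s)\psi(s)\,ds$, where the Schwartz function $\psi$ is a constant multiple of $(1-\nabla^2)^{\nu+d/2}\phi$. Consequently
$$
\int_{\mathbb R^d}\psi(s)\,\mathbf y'\alpha(s)\,ds=\mathbf y'V_n^{-1}\mathbf y\ge\frac{\|\mathbf y\|_2^4}{\mathbf y'V_n\mathbf y}\ge c\,\varepsilon^{-a}\|\mathbf y\|_2^2 .
$$
Let $\alpha^0(s)$ be the subvector of weights at the paired sites. The Cauchy–Schwarz inequality gives
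$$
\int_{\mathbb R^d}|\psi(s)|\,\|\alpha^0(s)\|_2\,ds\ge c\,J^{\theta/2}, \tag{18}
$$
with $c$ independent of $L$.

It remains to discard the part of the integral outside $D$. Away from the origin, the convolution kernel of $(1-\nabla^2)^{\nu+d/2}$ is a rapidly decreasing function, because all sufficiently high derivatives of its symbol are integrable. The support of $\phi$ is at distance at least $1/2$ from $D^c$. Therefore
$$
\int_{D^c}|\psi|\le C\|\phi\|_{L^1}\le CL^{-2}.
$$
Theorem 1 and Hölder's inequality give $\|\alpha^0(s)\|_2\le2(2J)^{\theta/2}$ for all $s$. So for every sufficiently large $L$, the integral over $D^c$ is at most half the right side of (18).

For each such $L$, the function $\psi$ does not depend on $j$. Hence there is $c_L>0$ with
$$
\sup_{s\in D}\|\alpha(s)\|_2^2\ge c_Ln^\theta\qquad\text{for all large } j .
$$
Choose $j=j(L)\ge L$ large enough that this holds and $\eta_n\le c_L$. Letting $L\to\infty$ gives the required sequence. ∎
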